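# One or at Least Nine Accumulation Points: A Smoothing-Type Algorithm on Solvable Monotone Weighted Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Huang proved that their smoothing-type algorithm generates a bounded sequence on every solvable monotone weighted complementarity problem, and that all accumulation points are solutions. In this paper, we determine how many accumulation points there can be when such a problem is linear. The sequence either converges to a solution that is independent of the starting point, or it has at least nine accumulation points. This bound is sharp. If the line search constant is at most $0.01$, then every integer $N\ge 9$, countable infinity and the cardinality of the continuum all occur. The examples are skew-symmetric problems with zero weight and bounded solution sets. They use a large neighbourhood parameter, a small initial smoothing parameter and specially chosen starting points. As a by-product, the undamped Newton method for the analytic centre of a polytope can have an interior cycle of length $N\ge2$ if and only if $N\ge 9$.

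**Keywords:** Weighted complementarity problem, smoothing-type algorithm, accumulation points, analytic centre.

## 1. Introduction

Let $w\in\mathbb R^n_+$ and let $f:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The **weighted complementarity problem** asks for $(x,y)$ satisfying

$$(x,y)\ge 0,\qquad y=f(x),\qquad x_iy_i=w_i\quad(i=1,\dots,n).\tag{1}$$

It is called monotone if $(u-v)^\top[f(u)-f(v)]\ge0$ for all $u,v$, and linear if $f(x)=Mx+q$. Potra [1] introduced it as a model for market equilibria and studied its solution set in [2].

Building on the method of Huang [3] for $w=0$, Jiang and Huang [4] gave a smoothing-type algorithm for (1). They proved that monotonicity and solvability suffice for the iterates to be bounded and for every accumulation point to be a solution. This leaves open whether the iterates converge. For related smoothing methods, convergence of the whole sequence is known under extra conditions on the Jacobians [5,6]. The method of Huang, Qi and Sun [7] converges on a monotone linear problem with $w=0$ as soon as one accumulation point is strictly complementary. One might therefore expect the algorithm of [4] to converge at least on linear problems.

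Counterexamples are known for other methods. The Newton-min method can cycle without solving a $P$-matrix problem [8]. The dual estimates of the affine scaling method can fail to converge when its steps are long [9]. Bolte and Pauwels [10] constructed smooth convex functions on which several classical methods do not converge, and Tao [11] recently gave nonconvergent examples for variable-smoothing splitting methods in nonconvex optimization. None of these applies to the algorithm of [4].

In this paper, we show that on a solvable monotone linear problem, with any weight, the algorithm of [4] either converges to a regularized centre of the solution set or has at least nine accumulation points. It converges whenever its neighbourhood parameter $\beta$ is at most $3/2$. We then show that no further cardinality can be excluded when its line search constant $\sigma$ is at most $0.01$. Our examples are optimality systems of linear programs, with $\beta$ large, the initial smoothing parameter small and the starting point specially chosen. In them every step is a full Newton step, the residual decreases linearly, and every accumulation point is strictly complementary. For smooth nonlinear monotone problems, we show that every finite number occurs.

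Section 2 recalls the algorithm. Section 3 proves the lower bound of nine, and Section 4 constructs the examples. Conclusions are drawn in Section 5.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $e^j$ for the unit vectors, and $z=(\mu,x,y)$. Scalar functions act on vectors componentwise. We put $h(a):=a-1/a$, and for a vector $s>0$ we regard $h'(s)$ as the diagonal matrix with entries $1+s_i^{-2}$.

## 2. The smoothing-type algorithm

Following [4], let

$$\phi_c(\mu,a,b)=(1+\mu)(a+b)-\sqrt{(1-\mu)^2(a-b)^2+4c+4\mu}.$$

Let $\Phi_w(z)$ have components $\phi_{w_i}(\mu,x_i,y_i)$, and let $H_w(z)=(\mu,\ y-f(x),\ \Phi_w(z))$.

**Algorithm 1** ([4]). Choose $\delta,\sigma\in(0,1)$, $\mu_0>0$, $(x^0,y^0)\in\mathbb R^{2n}$, and $\beta>1$ with $\|H_w(z^0)\|\le\beta\mu_0$. Repeat the following for $k=0,1,\dots$

*Step 1.* Put $t_k:=\|H_w(z^k)\|/(\beta\mu_k)$ and solve

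$$H_w(z^k)+H_w'(z^k)\Delta z^k=(t_k\mu_k,0,0).\tag{2}$$

*Step 2.* Take the largest $\lambda_k\in\{1,\delta,\delta^2,\dots\}$ for which

$$\|H_w(z^k+\lambda_k\Delta z^k)\|\le[1-\sigma(1-1/\beta)\lambda_k]\,\|H_w(z^k)\|.$$

*Step 3.* Put $z^{k+1}:=z^k+\lambda_k\Delta z^k$.

Since $\mu_{k+1}=[1-\lambda_k(1-t_k)]\mu_k>0$, the stopping test $H_w(z^k)=0$ of [4] is never met, and we have left it out.

**Lemma 1** ([4, Section 2 and Theorem 1]). *Suppose that (1) is monotone and solvable. Then $H'_w(z)$ is nonsingular for $\mu>0$, Algorithm 1 is well defined, $\|H_w(z^k)\|\le\beta\mu_k$, and $\mu_k\to0$. The sequence $\{(x^k,y^k)\}$ is bounded, and its accumulation points solve (1).*

In particular $1/\beta\le t_k\le1$. Hence $\mu_{k+1}\ge[1-\lambda_k(1-1/\beta)]\mu_k$, and $\mu_k\to0$ forces $\sum_k\lambda_k=\infty$.

The function $\phi_0$ is symmetric in $a$ and $b$. Rationalizing its square root gives

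$$\phi_0=2(b+\mu\psi),\qquad \psi(\mu,a,b):=a-\frac{2}{(1-\mu)(a-b)+\sqrt{(1-\mu)^2(a-b)^2+4\mu}}.\tag{3}$$

For $a>0$, the function $\psi$ is smooth near $(0,a,0)$, and $\psi(0,a,0)=h(a)$.

**Lemma 2.** *Let $w_i=0$, let $(a,b)$ be $(x_i,y_i)$ or $(y_i,x_i)$, and let $\Delta\mu=(t-1)\mu$. If $a$ lies in a compact subset of $(0,\infty)$ and $\mu,|b|$ are small, then the row of (2) belonging to $\phi_{w_i}$ is equivalent to $b+\Delta b=t\mu Y$, where*

$$Y:=-\frac{t\psi+\mu(t-1)\psi_\mu-b\psi_b+\psi_a\Delta a}{t(1+\mu\psi_b)}.\tag{4}$$

*The function $Y$ is smooth in $(\mu,a,b,\Delta a,t)$ for $t>0$. At $\mu=b=0$ it equals $-h(a)-h'(a)\Delta a/t$.*

**Proof.** By (3), the row reads $b+\mu\psi+(\psi+\mu\psi_\mu)(t-1)\mu+\mu\psi_a\Delta a+(1+\mu\psi_b)\Delta b=0$. Solve for $b+\Delta b$. ∎

## 3. Convergence of the whole sequence

In this section, $f(x)=Mx+q$ is monotone and (1) is solvable. Let $W=\{i:w_i>0\}$. Let $B$ (respectively $C$) consist of the $i\notin W$ with $x_i>0$ (respectively $y_i>0$) in some solution, and let $J$ contain the remaining indices. For any pair $(x,y)$, write

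$$s:=(x_B,y_C),\qquad r:=(y_B,x_C),$$

and define the subspace

$$L:=\{(u_B,v_C):\ v=Mu,\ \ u_i=0\text{ for }i\notin B,\ \ v_i=0\text{ for }i\notin C\}.$$

Parts (a) and (b) below are standard (compare [2]). Part (c) adapts the maximal complementarity argument of [3,12] to weights.

**Lemma 3.**

(a) *$B\cap C=\emptyset$. All solutions have $r=0$ and share their components in $W\cup J$. Their $s$-parts form the set $S=\{s\in s^*+L:s\ge0\}$ for some $s^*>0$.*

(b) *If $y=Mx+q$, then $r\in L^\perp$.*

(c) *$\liminf_k s_i^k>0$ for every $i\in B\cup C$.*

**Proof.** (a) Two solutions satisfy

$$0\le(x-x')^\top(y-y')=\sum_i(2w_i-x_iy_i'-x_i'y_i).$$

Every term is nonpositive by the arithmetic–geometric mean inequality, so every term vanishes. This gives $(x_i,y_i)=(x_i',y_i')$ on $W$ and $x_iy_i'=x_i'y_i=0$ elsewhere. The first two claims follow, and the difference of two solutions is a pair $(u,v)$ as in the definition of $L$. Conversely, adding such a pair to a solution gives a solution as long as $s\ge0$. Averaging solutions gives $s^*>0$.

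(b) For such a pair, $u^\top Mu=u^\top v=0$, so monotonicity gives $M^\top u=-v$. If $(x^*,y^*)$ is a solution, then

$$u_B^\top y_B+v_C^\top x_C=u^\top(y-y^*)+v^\top(x-x^*)=0.$$

(c) Drop the index $k$, and put $\bar x=x+\mu y-\Phi_w/2$ and $\bar y=y+\mu x-\Phi_w/2$. Then $\bar x,\bar y>0$ and $\bar x_i\bar y_i=w_i+\mu$. By Lemma 1, $\bar x=x+O(\mu)$ and $\bar y=f(x)+O(\mu)$. Let $(x^*,y^*)$ be the solution belonging to $s^*$. Monotonicity gives $(\bar x-x^*)^\top(\bar y-y^*)\ge-O(\mu)$, that is,

$$\sum_i(\bar x_iy_i^*+x_i^*\bar y_i-2w_i)\le O(\mu).$$

All terms are nonnegative. Thus $\bar y_i=O(\mu)$ for $i\in B$, and $\bar x_i=\mu/\bar y_i$ is bounded away from zero. The case $i\in C$ is symmetric. ∎

The strictly convex function

$$F(s):=\tfrac12\|s\|^2-\sum_{i\in B\cup C}\log s_i$$

has gradient $h(s)$ and a unique minimizer on $\{s\in S:s>0\}$. We call the corresponding solution the *regularized centre*. For $s>0$, let $d(s)$ be the Newton direction of $F$ along $L$:

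$$d(s)\in L,\qquad h(s)+h'(s)d(s)\in L^\perp.\tag{5}$$

It is continuous in $s$, and on $S$ it vanishes only at the minimizer. Writing $d=d(s)$ and $p_i=d_i/s_i$, we have

$$-h(s)^\top d=d^\top h'(s)d=\|d\|^2+\|p\|^2.\tag{6}$$

**Lemma 4.** *As $k\to\infty$, $\;s^{k+1}=s^k+\lambda_k\,[\,t_kd(s^k)+o(1)\,]$.*

**Proof.** Drop the index $k$ and assume $\mu\le1/2$. Let $\Sigma_i$ be the square root in $\phi_{w_i}(\mu,x_i,y_i)$, and let $P_i,Q_i$ be the partial derivatives of $\phi_{w_i}$ in $x_i,y_i$. They equal $1+\mu\mp(1-\mu)^2(x_i-y_i)/\Sigma_i$, so they lie in $(0,2]$, and

$$P_iQ_i=4\mu+\frac{4(1-\mu)^2(w_i+\mu)}{\Sigma_i^2}\ge\mu+\frac{w_i+\mu}{\Sigma_i^2}.$$

The derivative in $\mu$ is $O(1+1/\Sigma_i)$. So (2) gives $P_i\Delta x_i+Q_i\Delta y_i=O(\mu(1+1/\Sigma_i))$. Square this, divide by $P_iQ_i$ and sum over $i$:

$$\sum_i\Big(\frac{P_i}{Q_i}\Delta x_i^2+\frac{Q_i}{P_i}\Delta y_i^2\Big)+2\Delta x^\top\Delta y=O(\mu).$$

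Both ratios are at least $P_iQ_i/4$. Also $\Delta y=M\Delta x+O(\mu)$, so $\Delta x^\top\Delta y\ge-O(\mu)\|\Delta x\|$. Hence

$$\sum_i\Big(1+\frac{w_i+\mu}{\mu\Sigma_i^2}\Big)(\Delta x_i^2+\Delta y_i^2)=O(1+\|\Delta x\|).$$

It follows that $(\Delta x,\Delta y)$ is bounded. The coefficient in parentheses tends to infinity for $i\in W$, and also for $i\in J$, where $\Sigma_i\to0$. So $\Delta x_i,\Delta y_i\to0$ on $W\cup J$.

Since $r\to0$, Lemmas 2 and 3(c) give $r+\Delta r=t\mu Y$ with $Y$ bounded. Thus $\Delta r\to0$. By (2), $y+\Delta y=M(x+\Delta x)+q$, so $Y\in L^\perp$ by Lemma 3(b).

Consequently every accumulation point $(s,t,\Delta s)$ of $(s^k,t_k,\Delta s^k)$ satisfies $\Delta s\in L$ and $h(s)+h'(s)\Delta s/t\in L^\perp$. By (5), $\Delta s=t\,d(s)$, which proves the claim. ∎

The number nine comes from the following inequality.

**Lemma 5.** *Let $m\le8$, and let $\rho_1,\dots,\rho_m>0$ have product one. Then $\sum_j(\rho_j-1)(\rho_j-2)\ge0$, with equality only if every $\rho_j=1$.*

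**Proof.** By appending ones, we may assume $m=8$. On the constraint set the sum has compact sublevel sets, so it has a minimizer. At a minimizer, the Lagrange condition says that $2\rho_j^2-3\rho_j$ is independent of $j$.

Suppose that the $\rho_j$ are not all one. Then they take two values $b<1<a$ with $a+b=3/2$, so $b<1/2$. If $b$ occurs $l$ times, the sum is

$$8b^2-2+l\,(9/4-3b).$$

For $l\ge2$, this is at least $8b^2-6b+5/2>0$.

For $l=1$, it equals $8(b-1/8)(b-1/4)$, and the constraint is $b(3/2-b)^7=1$. The left side of the constraint is log-concave in $b$. It exceeds one at $b=1/8$ and at $b=1/4$, because $(11/8)^7>9$ and $(5/4)^7>4$. Hence $b\notin[1/8,1/4]$, and the sum is again positive.

Both cases contradict minimality, since the sum vanishes at $(1,\dots,1)$. ∎

**Theorem 1.** *Suppose that $f(x)=Mx+q$ is monotone, $w\ge0$, and (1) is solvable. For any run of Algorithm 1, the following are equivalent:*

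(a) *$\{(x^k,y^k)\}$ has at most eight accumulation points;*

(b) *$\{(x^k,y^k)\}$ converges;*

(c) *$\liminf_k s_i^{k+1}/s_i^k>1/3$ for every $i\in B\cup C$;*

(d) *$\{(x^k,y^k)\}$ converges to the regularized centre.*

*They all hold if $\beta\le3/2$.*

**Proof.** Lemma 3(c) shows that (b) implies (c), and clearly (d) implies (a). A solution is determined by its $s$-part, so it suffices to study $\{s^k\}$.

First, we show that (a) implies (b). Suppose that there are between two and eight accumulation points. Draw an arc from $s$ to $s'\ne s$ if $(s,s')$ is an accumulation point of $(s^k,s^{k+1})$. The sequence enters and leaves a small neighbourhood of each accumulation point infinitely often, so each has an outgoing arc. Hence there is a directed cycle of length between two and eight.

By Lemma 4, each arc has $g:=s'-s=\tau d(s)$ with $\tau\in(0,1]$. By (6), $h(s)^\top g+g^\top h'(s)g\le0$. Written out, this is

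$$\tfrac12\big(\|s'\|^2-\|s\|^2\big)+\tfrac12\|g\|^2+\sum_i\Big(\frac{s_i'}{s_i}-1\Big)\Big(\frac{s_i'}{s_i}-2\Big)\le0.$$

Sum over the cycle. The first terms cancel, and the second terms are positive. For each $i$ the ratios $s_i'/s_i$ have product one, so the third terms have a nonnegative sum by Lemma 5. This is a contradiction.

Second, we show that (c) implies (d). We have $-\log(1+a)\le-a+a^2$ for $a\ge-2/3$. Indeed, $a^2-a+\log(1+a)$ has derivative $a(1+2a)/(1+a)$, vanishes at $0$, and is positive at $-2/3$.

Let $\tau=\lambda_kt_k$, and take $d,p$ at $s^k$. By (c) and Lemma 4, $\tau p_i\ge-2/3$ for large $k$. Then (6) gives

$$F(s^k+\tau d)-F(s^k)\le-\tau(\|d\|^2+\|p\|^2)+\tau^2\big(\tfrac12\|d\|^2+\|p\|^2\big)\le-\tfrac\tau2\|d\|^2.$$

Using Lemmas 3(c) and 4 again,

$$F(s^{k+1})\le F(s^k)-\lambda_k\Big[\frac{\|d(s^k)\|^2}{2\beta}-o(1)\Big].$$

Let $F^*$ be the minimum of $F$ on $S$, and fix $\eta>0$. For the large $k$ with $F(s^k)\ge F^*+\eta$, compactness shows that $\|d(s^k)\|$ is bounded away from zero. At these steps $F$ decreases by a fixed multiple of $\lambda_k$. At the other steps it increases by at most $o(1)$. Since $\sum\lambda_k=\infty$, we get $\limsup F(s^k)\le F^*+\eta$. As $\eta$ is arbitrary, every accumulation point minimizes $F$ on $S$.

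Third, suppose that $\beta\le3/2$. Let $s$ be an accumulation point and $d=d(s)$. Lemma 3(b), applied to $(x^k,f(x^k))$, gives $d^\top r^k=d_B^\top(y^k-f(x^k))_B$. With (3) and the Cauchy–Schwarz inequality, this yields

$$|h(s)^\top d|\le\|d\|\,\limsup_k\frac{\frac12\|\Phi_w(z^k)\|+\|y^k-f(x^k)\|}{\mu_k}\le\frac{\sqrt5}{2}\sqrt{\beta^2-1}\,\|d\|\le\frac54\|d\|.$$

By (6), $\|p\|^2\le\frac54\|d\|-\|d\|^2\le(5/8)^2$. Lemma 4 now shows that the lower limit in (c) is at least $3/8$. ∎

## 4. Nonconvergent examples

In this section, we show that Theorem 1 is sharp.

**Theorem 2.** *Let $\delta,\sigma\in(0,1)$, and let $\nu$ be*

(a) *any integer $\nu\ge9$, provided that $\sigma\le0.01$; or*

(b) *a sufficiently large integer (depending on $\sigma$), or $\aleph_0$, or $2^{\aleph_0}$.*

*For every sufficiently large $\beta$, there is a linear problem (1) with skew-symmetric $M$, $w=0$ and a nonempty bounded solution set, which has the following property. For every sufficiently small $\mu_0$, there is a starting point with $y^0=f(x^0)$ and $\|H_w(z^0)\|=\beta\mu_0$ such that*

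$$\lambda_k=1,\qquad \|H_w(z^{k+1})\|\le(1-\sigma)\|H_w(z^k)\|\qquad\text{for all }k,$$

*and $\{(x^k,y^k)\}$ has exactly $\nu$ accumulation points, all strictly complementary.*

A closed subset of $\mathbb R^{2n}$ is finite, countably infinite, or of cardinality $2^{\aleph_0}$. So for $\sigma\le0.01$, Theorems 1 and 2 list all possible cardinalities. The experiments in [4] use $\sigma=10^{-5}$ and the same rules for $y^0$ and $\beta$.

The iterates will jump between neighbourhoods of the vertices of a simplex. A first family of constraints grows slowly along the cycle and then drops sharply, which reverses the inequality of Lemma 5. A second family is almost active at the vertices and steers the Newton step. The fixed-point argument that turns an itinerary into an exact run follows the idea of the anti-integrable limit of Aubry and Abramovici [13].

We begin with two estimates for the first family. Fix $N$ and $\rho>1$, and let $[m]\in\{0,\dots,N-1\}$ be the residue of $m$ modulo $N$. For a *jump* $\ell\in\{1,2\}$ and $1\le j\le N-1$, put

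$$G_{\ell j}(t):=\sum_{m=0}^{N-1}\big(t+1-\rho^{[m+\ell]-m}\big)\big(\rho^{[m+j]-m}-1\big),$$

$$R_\ell(t):=\Big(\sum_{m=0}^{N-1}\chi_t(\rho^m,\rho^{[m+\ell]})^2\Big)^{1/2},\qquad \chi_t(a,a'):=(a'-a)\Big(\frac1{ta^2}-\frac1{aa'}\Big).$$

**Lemma 6.** *Suppose that either (a) $\sigma\le0.01$, $N\ge9$ and $\Lambda=\{1\}$, or (b) $N$ is sufficiently large in terms of $\sigma$ and $\Lambda=\{1,2\}$. Then there are $\rho>1$, $\gamma>0$ and $0<\underline t<\bar t\le1-\sigma$ such that, for all $\ell\in\Lambda$, all $j$ and all $t\in[\underline t,1]$,*

$$G_{\ell j}(t)>0,\qquad \underline t<\gamma R_\ell(t)<\bar t,\qquad|\gamma R_\ell'(t)|\le\tfrac14.$$

**Proof.** Since $(N-j)\rho^j$ is log-concave in $j$,

$$\sum_m(\rho^{[m+j]-m}-1)\ge(N-j)\rho^j-N\ge g_N:=\min\{(N-1)\rho,\ \rho^{N-1}\}-N.$$

The ratio $\rho^{[m+\ell]-m}$ equals $\rho^\ell$, except for $\ell$ values of $m$ where it equals $\rho^{\ell-N}$. Also $\rho^{[m+j]-m}\ge\rho^{1-N}$. Hence, if $t+1>\rho^\ell$,

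$$G_{\ell j}(t)\ge(t+1-\rho^\ell)\,g_N-\ell(\rho^\ell-\rho^{\ell-N})(1-\rho^{1-N}).\tag{7}$$

The same splitting of the sum gives $R_\ell^2=U^2+V^2$, where

$$U=(1-\rho^{\ell-N})\Big(1-\frac{\rho^{\ell-N}}t\Big)\Big(\sum_{m<\ell}\rho^{-2m}\Big)^{1/2},\qquad V=(\rho^\ell-1)\Big(\frac1t-\rho^{-\ell}\Big)\Big(\sum_{m<N-\ell}\rho^{-2m}\Big)^{1/2}.$$

(a) Take $\rho=3/2$, $\underline t=0.97$, $\bar t=0.99$ and $\gamma=0.98/R_1(0.98)$. Then $g_N=(N-3)/2$ and $0.039<\rho^{-8}<0.04$. The right side of (7) is at least $0.47\cdot3-1.461\cdot0.961>0$ for $N=9$, and at least $0.47\cdot3.5-1.5>0$ for $N\ge10$. Moreover,

$$U\ge0.92,\qquad 0\le U'\le0.05,\qquad 0\le V\le0.25,\qquad -0.72\le V'\le0.$$

Thus $|R_1'|=|UU'+VV'|/R_1\le0.2$ and $|\gamma R_1'|\le1/4$. It follows that $|\gamma R_1(t)-0.98|\le0.005$.

(b) Take $\bar t=1-\sigma$, $\underline t=\bar t/2$ and $\gamma=3\bar t/5$. Uniformly in $N$ and $t$, both $V$ and $V'$ are $O(\sqrt{\rho-1})$ as $\rho\downarrow1$. For fixed $\rho$ and $N\to\infty$, we have $g_N\to\infty$, $U'\to0$ and $U^2\to\sum_{m<\ell}\rho^{-2m}$. Choose $\rho$ close to $1$ and then $N$ large. Then (7) is positive, $R_\ell$ is close to $\sqrt\ell$, and $R'_\ell$ is close to zero. Since $1/2<3/5<3\sqrt2/5<1$, the claim follows. ∎

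**Proof of Theorem 2.** Fix the data of the corresponding case of Lemma 6, with $N=\nu$ if $\nu$ is finite. We shall choose $\theta$, then $\varepsilon$, then $\beta$, and finally $\mu_0$.

*First, we construct the problem.* Index the coordinates of $\mathbb R^N$ by $\mathbb Z_N$, and let $\mathcal A=\{p:\mathbf 1^\top p=1\}$ and $\mathcal T=\{u:\mathbf 1^\top u=0\}$. For $\theta>0$, define vectors $c^m$ and $a^{vj}$ by

$$c^m_v:=\rho^{[m+v]},\qquad a^{vj}:=e^j+\theta(\mathbf 1-e^v)\quad(j\ne v).$$

Thus $a^{vj}_v=0$, and all other entries of $a^{vj}$ are at least $\theta$. For fixed $v$, the $a^{vj}$ form a basis of the linear forms on $\mathcal T$. Let $u^{vj}\in\mathcal T$ be the dual basis. As $\theta\to0$, we have $u^{vj}\to e^j-e^v$.

For $v'=v+\ell$ with $\ell\in\Lambda$, put

$$b_j(t):=\sum_m\Big(t+1-\frac{c^m_{v'}}{c^m_v}\Big)\frac{(c^m)^\top u^{vj}}{c^m_v}.$$

As $\theta\to0$, this tends to $G_{\ell,[j-v]}(t)$. Fix $\theta$ so small that $b_j(t)>0$ for all $v,\ell,j$ and all $t\in[\underline t,1]$.

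Let $\varepsilon$ be the reciprocal of a large integer. For $\beta\ge2/(\gamma\varepsilon^3)$, put $\kappa:=2/(\gamma\beta\varepsilon^3)\in(0,1]$. Let $A$ be the matrix whose rows are

- the vectors $\kappa\varepsilon^2c^m$, each repeated $\varepsilon^{-2}$ times;
- the vectors $\kappa a^{vj}$, each taken once.

Put $L=A\mathcal T$. By cyclic symmetry the rows of $A$ sum to a multiple of $\mathbf 1$, so $\mathbf 1\in L^\perp$. Hence $S=\{s\in A\mathcal A:s\ge0\}$ is bounded. It contains the positive vector $A\mathbf 1/N$.

Let $B$ index the rows $\kappa a^{0j}$, and let $C$ index the others. The affine space $A\mathcal A$ is described by an equation $s_C=Ks_B+g$. Define

$$M=\begin{pmatrix}0&-K^\top\\K&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\g\end{pmatrix},\qquad w=0.$$

This is the optimality system of a linear program with zero objective. With $s=(x_B,y_C)$ and $r=(y_B,x_C)$,

$$y=Mx+q\iff s\in A\mathcal A\ \text{ and }\ r\in L^\perp.\tag{8}$$

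At a solution, $0=s^\top r=(A\mathbf 1/N)^\top r$, so $r=0$. The solution set is therefore $\{s\in S,\ r=0\}$.

*Second, we analyse one full step.* Put $\hat\xi_j(t):=\big(a^{vj}_{v'}/b_j(t)\big)^{1/2}$. Choose a compact cube $D\subset(0,\infty)^{N-1}$ whose interior contains $\hat\xi(t)$ for all $v$, $\ell$ and $t\in[\underline t,1]$. For $\xi,\xi^+\in D$, let

$$p=e^v+\varepsilon\sum_j\xi_ju^{vj},\qquad p^+=e^{v'}+\varepsilon\sum_j\xi_j^+u^{v'j},\qquad s=Ap,\qquad s^+=Ap^+.\tag{9}$$

Then $(a^{vj})^\top p=\varepsilon\xi_j$. For small $\varepsilon$, all the other forms $c^m$ and $a^{\tilde vj}$ $(\tilde v\ne v)$ are bounded below at $p$ by a positive constant. In particular $s,s^+>0$, and $s$ determines $v$.

For small $\zeta=(\mu,r)$, let $Y$ be given by (4) with $(a,b,\Delta a)=(s_i,r_i,s_i^+-s_i)$. Define

$$E_j:=\varepsilon^2t\,(Au^{vj})^\top Y,\qquad T:=\beta^{-1}\big(1+4\|Y+\psi(t\mu,s^+,t\mu Y)\|^2\big)^{1/2}.$$

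These are smooth functions of $(\xi,\xi^+,t,\zeta)$. Let $z^+$ be the point given by $\mu^+=t\mu$, $s^+$ and $r^+=\mu^+Y$. If all $E_j$ vanish, then $r^+\in L^\perp$. In that case (3) and (8) give $\|H_w(z^+)\|=\beta\mu^+T$.

At $\zeta=0$ we have

$$tY_i=\frac{t+1-s_i^+/s_i}{s_i}-\big[s_i^+-(1-t)s_i\big],\tag{10}$$

$$Y_i+h(s_i^+)=-\chi_t(s_i,s_i^+)+(1-1/t)(s_i^+-s_i).\tag{11}$$

In the next estimates, the $O$-terms also bound the first derivatives in $(\xi,\xi^+,t)\in D\times D\times[\underline t,1]$. Their constants do not depend on $\varepsilon$ or $\kappa$.

Insert (10) in $E_j$. The bracket contributes $O(\varepsilon^2)$ in total. The fraction contributes

- $b_j(t)+O(\varepsilon)$ from the repeated rows;
- $\varepsilon(t+1)/\xi_j-(a^{vj})^\top p^+/\xi_j^2$ from the row $\kappa a^{vj}$;
- zero from the rows $\kappa a^{vl}$ with $l\ne j$;
- $O(\varepsilon^2)$ from the remaining rows.

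Next, $T^2=\beta^{-2}+\gamma^2\|\kappa\varepsilon^3(Y+h(s^+))\|^2$ and $\beta^{-1}=O(\varepsilon^3)$. The function $\chi_t$ is homogeneous of degree $-1$. By (11), the repeated rows therefore contribute $R_\ell(t)^2+O(\varepsilon)$ to the squared norm. In each other row, (11) is $O(\kappa^{-1}\varepsilon^{-2})$, so these rows contribute $O(\varepsilon^2)$. Altogether, at $\zeta=0$,

$$E_j=b_j(t)-a^{vj}_{v'}/\xi_j^2+O(\varepsilon),\qquad T=\gamma R_\ell(t)+O(\varepsilon).\tag{12}$$

Define

$$\Xi_j:=\Big(\frac{a^{vj}_{v'}}{E_j+a^{vj}_{v'}/\xi_j^2}\Big)^{1/2}.$$

Then $E_j=0$ if and only if $\Xi_j=\xi_j$. By (12), $\Xi=\hat\xi(t)+O(\varepsilon)$ at $\zeta=0$.

Choose $\omega>0$ with $\omega\|\hat\xi'(t)\|_\infty\le1/4$ for all $v,\ell,t$. We use the maximum norm in which all $\xi$-coordinates carry the weight $\omega$. By Lemma 6 and (12), the following holds for small $\varepsilon$.

**(P)** At $\zeta=0$, the map $(\xi,\xi^+,t)\mapsto(\Xi,T)$ is $\frac13$-Lipschitz and takes values in the interior of $D\times[\underline t,\bar t]$.

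Let $\Pi$ be the orthogonal projector onto $L^\perp$. For unit vectors $u\in\mathcal T$, we have $h(s)^\top Au=O(\varepsilon^{-2})$, while $\|Au\|$ is at least a constant times $\kappa$. Hence $\|h(s)-\Pi h(s)\|=O(\kappa^{-1}\varepsilon^{-2})=O(\varepsilon\beta)$. Fix $\varepsilon$ so small that (P) holds, $2/(\gamma\varepsilon^3)\ge2$, and

$$\|h(s)-\Pi h(s)\|\le\beta/4.\tag{13}$$

Fix any $\beta\ge2/(\gamma\varepsilon^3)$. From now on, constants may depend on $\varepsilon$ and $\beta$.

*Third, we realize an arbitrary itinerary.* Let $v_0,v_1,\dots\in\mathbb Z_N$ have all jumps $v_{k+1}-v_k$ in $\Lambda$. Let $\mathcal X$ be the set of sequences $(\xi^k,t_k)_{k\ge0}$ with $\xi^k\in D$, $t_0=1$, and $t_k\in[\underline t,\bar t]$ for $k\ge1$. It is complete in the weighted supremum metric.

Fix $\alpha\in[0,\beta]$. An element of $\mathcal X$ determines points $s^k$ by (9), with $v=v_k$. It also determines $\zeta^k=(\mu_k,r^k)$ through

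$$r^0=\mu_0\big(\alpha\mathbf 1-\Pi h(s^0)\big),\qquad \mu_{k+1}=t_k\mu_k,\qquad r^{k+1}=\mu_{k+1}Y(\xi^k,\xi^{k+1},t_k,\zeta^k).$$

For small $\mu_0$, induction gives $\zeta^k=O(\mu_k)$.

Consider two elements of $\mathcal X$ at distance $\eta$. Since $\sup_k k\bar t^{\,k}<\infty$, we have $|\mu_k-\tilde\mu_k|=O(\mu_0\eta)$. Moreover,

$$\|r^0-\tilde r^0\|=O(\mu_0\eta),\qquad \|r^{k+1}-\tilde r^{k+1}\|\le O(\mu_0)\big(\eta+\|r^k-\tilde r^k\|\big).$$

So $\zeta^k$ depends on the element of $\mathcal X$ with Lipschitz constant $O(\mu_0)$, uniformly in $k$ and $\alpha$.

Now replace $(\xi^k,t_{k+1})$ by $(\Xi,T)(\xi^k,\xi^{k+1},t_k,\zeta^k)$, for all $k\ge0$ simultaneously. By (P), for small $\mu_0$ this maps $\mathcal X$ into itself with Lipschitz constant $1/2$. It has a unique fixed point, which depends continuously on $\alpha$.

At the fixed point all $r^k$ lie in $L^\perp$. Thus $y^k=f(x^k)$ for $k\ge0$, and $\|H_w(z^k)\|=\beta\mu_kt_k$ for $k\ge1$. For $k=0$, (3) gives

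$$\frac{\|H_w(z^0)\|}{\mu_0}=\big(1+4\|\alpha\mathbf 1\|^2+4\|h(s^0)-\Pi h(s^0)\|^2\big)^{1/2}+O(\mu_0).$$

For small $\mu_0$, this is less than $\beta$ at $\alpha=0$, by (13), and greater than $\beta$ at $\alpha=\beta$. Choose $\alpha$ so that it equals $\beta$.

Every $t_k$ now has the value prescribed in Step 1. By Lemma 2 and (8), $z^{k+1}-z^k$ solves (2), so it is the Newton direction. Furthermore,

$$\|H_w(z^{k+1})\|=t_{k+1}\|H_w(z^k)\|\le(1-\sigma)\|H_w(z^k)\|.$$

Hence Step 2 accepts $\lambda_k=1$, and Algorithm 1 generates exactly this sequence. Its accumulation points have $s>0$ and $r=0$, so they are strictly complementary.

*Fourth, we count the accumulation points.* Suppose that $k,k'>m$ and $v_{k+i}=v_{k'+i}$ for $|i|\le m$. Let $\eta_l$ be the largest distance between $(\xi^{k+i},t_{k+i})$ and $(\xi^{k'+i},t_{k'+i})$ over $|i|\le l$. The fixed-point equations and (P) give $\eta_l\le\frac13\eta_{l+1}+O(\mu_{k-m}+\mu_{k'-m})$ for $l<m$. Therefore

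$$\eta_0=O(3^{-m}+\mu_{k-m}+\mu_{k'-m}).\tag{14}$$

Call a two-sided sequence in $\mathbb Z_N$ a *limit walk* if it is the pointwise limit of the shifts $(v_{k+i})_i$ along some subsequence $k\to\infty$. Every subsequence has a further subsequence that gives a limit walk. Along it, (14) shows that $(s^{k+i},t_{k+i})$ converges for each $i$, to a limit that depends only on the walk. So the set $\Omega$ of accumulation points has at most as many elements as there are limit walks.

These limits satisfy the equations at $\zeta=0$, namely $s^+=s+t\,d(s)$ and $t^+=T$, where $T$ depends only on $(s,s^+,t)$. Since $s^+\ne s$, two consecutive limits $s,s^+$ determine $t$ and all later limits. They therefore determine the forward half of the walk. So the number of forward halves is at most $|\Omega|^2$.

We finish by choosing the jumps.

- Let all jumps be $1$. There are $N$ limit walks, and they have different vertices at position zero. Thus $|\Omega|=N$.
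- Let the $k$th jump be $2$ when $k$ is a square, and $1$ otherwise. A limit walk has at most one jump equal to $2$, and this jump can be at any position. Thus $|\Omega|=\aleph_0$.
- Let the jumps contain every finite word in $\{1,2\}$. Every infinite word is then the jump sequence of a forward half. Thus $|\Omega|=2^{\aleph_0}$. ∎

The same arguments determine the periods of a classical iteration.

**Corollary 1.** *Let $N\ge2$. The following are equivalent:*

(a) *there is a polytope $\{s\in s^*+L:s\ge0\}$ on which the undamped Newton method for minimizing $-\sum_i\log s_i$ has a cycle of $N$ distinct positive points;*

(b) *$N\ge9$.*

**Proof.** A Newton step from $s$ to $s^+\in s+L$ is characterized by

$$\sum_i(2-s_i^+/s_i)\,d_i/s_i=0\qquad\text{for all }d\in L.$$

Take $d=s^+-s$ and sum over a cycle. If $N\le8$, Lemma 5 forces all ratios $s_i^+/s_i$ to be one, which is impossible.

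For $N\ge9$, use the polytope constructed above from Lemma 6(a), with $\kappa=1$ and $t=1$. Delete the bracket in (10). The equations $E_j=0$ are then exactly the Newton equations, and the first estimate in (12) still holds. For small $\varepsilon$, the map $(\xi^v)_v\mapsto(\Xi(\xi^v,\xi^{v+1}))_v$ is a contraction of $D^N$. Its fixed point gives the cycle. ∎

Finally, the linearity of $f$ cannot be dropped from Theorem 1.

**Theorem 3.** *Let $\delta,\sigma\in(0,1)$ and $N\ge2$. For large $\beta$ and small $\mu_0$, there are a monotone $C^\infty$ map $f:\mathbb R^2\to\mathbb R^2$ and a starting point such that (1) with $w=0$ is solvable and Algorithm 1 has exactly $N$ accumulation points.*

**Proof.** Take distinct points $p^v$, $v\in\mathbb Z_N$, on a circle in the open positive quadrant. Write the outer unit normal at $p^v$ as $a^{v1}+a^{v2}$, where the two vectors are independent and $(a^{vj})^\top(p^l-p^v)<0$ for $l\ne v$. We seek $f$ in the form

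$$f(x)=\sum_{v,j}g_{vj}\big((a^{vj})^\top(x-p^v)\big)\,a^{vj},$$

with smooth nondecreasing functions $g_{vj}$ that vanish on $(-\infty,0]$. Such an $f$ is monotone, and every $(p^v,0)$ solves (1).

Let $t=1-\sigma$, $\mu_k=\mu_0t^k$, and $\tau_k=1/(k+k_0)$ with $k_0$ large. For $v=[k]$, define $x^k$ by $(a^{vj})^\top(x^k-p^v)=\tau_k$, $j=1,2$. Only $g_{v1}$ and $g_{v2}$ contribute to $f$ near $x^k$.

Put $y^0=0$ and $y^{k+1}=\mu_{k+1}Y$, where $Y$ is given by (4) with $(a,b,\Delta a)=(x_i^k,y_i^k,x_i^{k+1}-x_i^k)$. For small $\mu_0$, both $y^k$ and $\Phi_w(z^k)$ are $O(\mu_k)$, with constants independent of $\beta$ and of large $k_0$.

For large $\beta$, there is then $\alpha_k=\beta t+O(1)$ such that the values $g_{v1}(\tau_k)=g_{v2}(\tau_k)=\alpha_k\mu_k$ give $\|H_w(z^k)\|=\beta t\mu_k$. The remaining block of (2) is

$$y^{k+1}=\sum_{j=1}^2\big[\alpha_k\mu_k+g'_{vj}(\tau_k)\,(a^{vj})^\top(x^{k+1}-x^k)\big]a^{vj}.$$

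Here $(a^{vj})^\top(x^{k+1}-x^k)$ is negative and bounded away from zero. So for large $\beta$ this equation prescribes positive slopes $g'_{vj}(\tau_k)=O(\beta\mu_k)$.

It remains to interpolate these values and slopes. Let $g'_{vj}$ be a sum of rescaled copies of one smooth nonnegative bump, with disjoint supports of width comparable to $\tau_k^2$. Place one bump at each node $\tau_k$ with $[k]=v$, and give it the prescribed height. Place another between $\tau_{k+N}$ and $\tau_k$, and choose its height so that $g_{vj}$ increases by $\alpha_k\mu_k-\alpha_{k+N}\mu_{k+N}$ between these nodes.

This increment is at least a positive constant times $\beta\mu_k$, while the node bumps contribute $O(\beta\mu_k\tau_k^2)$. So all heights are positive for large $k_0$. The $m$th derivatives of the bumps are $O(\beta\mu_k\tau_k^{-2m-2})$, which tends to zero. Hence $g_{vj}$ is smooth at the origin.

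Now $z^{k+1}-z^k$ solves (2), and $\|H_w(z^{k+1})\|=(1-\sigma)\|H_w(z^k)\|$. So Algorithm 1 generates $\{z^k\}$, and the accumulation points of $\{(x^k,y^k)\}$ are the $N$ points $(p^v,0)$. ∎

## 5. Conclusions

We showed that the convergence theorem of [4] cannot be strengthened to convergence of the whole sequence, even for linear programs with bounded solution sets and strictly complementary accumulation points. On solvable monotone linear problems, the algorithm either converges to the regularized centre or has at least nine accumulation points. For $\sigma\le0.01$, this is the only general restriction on their number.

Our linear examples have large dimension and specially chosen starting points. We do not know whether nonconvergence can occur on an open set of starting points. It also remains to find the largest $\beta$ for which convergence is guaranteed on these problems.
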